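# THE PRICE OF FREELY VARYING RELAXATION IN THE CONVEX FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

*We study the Halpern type cyclic projection algorithm for $m$ intersecting closed convex sets in a Hilbert space, started at its anchor and with anchoring weights $1/(n+2)$. If the relaxation parameters do not depend on $n$, the largest distance from the $n$th iterate to the sets is $O(n^{-1/2})$. A theorem of Nandal and Chugh allows these parameters to vary freely in an interval $[a,b]$ with $0<a<b<2$. We prove that a dimension-free rate $O(n^{-\gamma})$ survives, but that the best exponent $\gamma_m$ satisfies*

$$\lim_{m\to\infty}\gamma_m\log m=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \kappa=\frac{b(2-a)}{a(2-b)}.$$

*So the exponent tends to zero, however short the interval is. The slow examples consist of subspaces of an infinite dimensional space and use only the parameter values $a$ and $b$.*

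**Keywords:** Convex feasibility problem, Halpern iteration, relaxed projection, last iterate, rate of asymptotic regularity.

**MSC2010:** 47H09, 47J25, 90C25.

## 1. Introduction

Let $C_1,\dots,C_m$ be closed convex subsets of a real Hilbert space $H$ with $S:=\bigcap_iC_i\ne\emptyset$. Combining relaxed projections with the anchoring of Halpern [7] gives the algorithm

$$\begin{cases}y_n^0=x_n,\\ y_n^i=(1-\beta_{i,n})y_n^{i-1}+\beta_{i,n}P_{C_i}y_n^{i-1},\quad i=1,\dots,m,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)y_n^m .\end{cases}\tag{1}$$

Kim and Tuyen [9] proved its strong convergence under hypotheses which include $\sum_n|\beta_{i,n+1}-\beta_{i,n}|<\infty$. Nandal and Chugh [12, Theorem 4.1] discarded this hypothesis and admitted over-relaxation. They require only:

(i) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(ii) $0<\liminf_n\beta_{i,n}\le\limsup_n\beta_{i,n}<2$ for each $i$.

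We ask what this freedom costs. The natural quantity to watch is the residual

$$\Delta(x)=\max_{1\le i\le m}d(x,C_i).$$

Call a run of (1) *standard* if $x_0=u$ and $\alpha_n=1/(n+2)$. If $\beta_{i,n}$ does not depend on $n$, an estimate of Lieder [11] gives $\Delta(x_n)=O(\sqrt{m/n})$ for standard runs (see Section 4).

Other dimension-free estimates concern unrelaxed cyclic projections onto subspaces [6, 14] or randomly chosen projections [1]. For Halpern type algorithms with varying parameters, the estimates known to us use regular parameter sequences [3], or assume an error bound for the sets [2], or bound metastability instead of the last iterate [5]. Two questions arise.

(a) If the $\beta_{i,n}$ move freely in $[a,b]\subset(0,2)$, does $\Delta(x_n)$ have a polynomial rate which is independent of the sets?

(b) If so, what is the best exponent?

Throughout the paper we fix $0<a<b<2$ and put

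$$\kappa=\frac{b(2-a)}{a(2-b)},\qquad k=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\in(0,1).$$

Let $\gamma_m$ be the supremum of the numbers $\gamma$ such that $\Delta(x_n)=O(n^{-\gamma})$ for every standard run with $m$ sets and parameters in $[a,b]$, in every Hilbert space. We answer (a) affirmatively for every $m$. We answer (b) asymptotically, with the exact constant:

$$\gamma_m\sim\frac{\log(1/k)}{\log m}\qquad(m\to\infty).$$

In the worst case, therefore, each reduction of the residual by the factor $k$ multiplies the number of iterations by about $m$.

Several ingredients are borrowed. The positive result uses the scattering variables of passivity theory [4], the comparison with an earlier iterate from [15], and an iteration over scales in the manner of [16]. The slow examples pass a vector along a chain of orthogonal blocks, as in [8, 10]. They also use the fact that a closed polygon of projections produces a phase [13].

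## 2. Preliminaries

A *sweep* is a mapping $T:y^0\mapsto y^m$ as in (1), with parameters $\beta_i\in[a,b]$. Sweeps are nonexpansive and fix $S$ pointwise. The letter $c$ denotes positive constants which depend only on $a$ and $b$. Complex Hilbert spaces are regarded as real ones when we run (1).

**Lemma 2.1** ([11]). *Let $T:H\to H$ be nonexpansive and let $Tz=z$. If $x_0=u$ and $x_{n+1}=\frac1{n+2}u+\frac{n+1}{n+2}Tx_n$, then $\|x_n-Tx_n\|\le2\|u-z\|/(n+1)$.*

Put $D(\beta)=1/\beta-1/2$ and $E=\sqrt{D(a)D(b)}$. Note that $\kappa=D(a)/D(b)$. For a sweep $T$ applied to $x=y^0$, let $f^i=y^{i-1}-y^i$. Define the *scattering variables* $v,w\in H^m$ by

$$v^i=\frac{D(\beta_i)+E}{\sqrt{2E}}f^i,\qquad w^i=\frac{D(\beta_i)-E}{\sqrt{2E}}f^i .$$

**Lemma 2.2.** *Let $v,w$ belong to $(T,x)$, and let $\tilde v,\tilde w$ belong to $(\tilde T,\tilde x)$, where the two sweeps may have different parameters. Then:*

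(i) $\|w\|\le k\|v\|$;

(ii) $\|Tx-\tilde T\tilde x\|^2+\|v-\tilde v\|^2\le\|x-\tilde x\|^2+\|w-\tilde w\|^2$;

(iii) $\Delta(x)\le c\sqrt m\,\|v\|$;

(iv) $\|Tx-p\|^2\le\|x-p\|^2+c\sqrt m\,\|v\|\Delta(p)$ *for all* $p\in H$.

*Proof.* Part (i) follows from $\kappa^{-1/2}\le D(\beta_i)/E\le\kappa^{1/2}$.

Fix $i$ and write $z=P_{C_i}y^{i-1}$, $f=f^i$ and $D=D(\beta_i)$. Then $f$ is normal to $C_i$ at $z$, and $(y^{i-1}+y^i)/2=z+Df$. Since the normal cone is monotone,

$$\begin{aligned}\|y^{i-1}-\tilde y^{i-1}\|^2-\|y^i-\tilde y^i\|^2&=2\langle f-\tilde f,\ z-\tilde z+Df-\tilde D\tilde f\rangle\\&\ge2\langle f-\tilde f,\ Df-\tilde D\tilde f\rangle\\&=\|v^i-\tilde v^i\|^2-\|w^i-\tilde w^i\|^2.\end{aligned}$$

Summing over $i$ gives (ii). Next,

$$d(x,C_i)\le\sum_{l<i}\|f^l\|+\frac{\|f^i\|}a,$$

$$\|y^i-p\|^2-\|y^{i-1}-p\|^2\le2\langle f,p-z\rangle\le2\|f^i\|\,d(p,C_i).$$

As $\sum_i\|f^i\|\le c\sqrt m\|v\|$, these give (iii) and (iv). □

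Taking $\tilde x=z\in S$ in (ii), we obtain

$$(1-k^2)\|v\|^2\le\|x-z\|^2-\|Tx-z\|^2.\tag{2}$$

The next device lets sweeps imitate differential equations. Let $\mathcal X$ be a complex Hilbert space. A *polygon* is a quadruple $(G,\mathbf B,\ell,\omega)$, where $G$ and $\mathbf B$ are bounded self-adjoint operators on $\mathcal X$, $aI\le\mathbf B\le bI$, and $\omega^\ell=1\ne\omega$. For $h\ge0$ with $h\|G\|^2\le1$, define isometries $V_i:\mathcal X\to\mathcal X\oplus\mathcal X$ by

$$V_i^*(x,w)=\sqrt h\,\omega^iGx+(I-hG^2)^{1/2}w,\qquad i=1,\dots,\ell .$$

The polygon acts as the contraction $(I-V_\ell\mathbf BV_\ell^*)\cdots(I-V_1\mathbf BV_1^*)$. Its *generator* is

$$\ell\,G\big(\mathbf B^{-1}+(\omega-1)^{-1}\big)^{-1}G .\tag{3}$$

This operator is accretive, because $\operatorname{Re}(\omega-1)^{-1}=-1/2$.

Given four polygons, let them act in turn on $\mathcal X^5$. The $j$th polygon acts on the zeroth, or *main*, coordinate together with the $j$th, *auxiliary*, coordinate. Denote the product by $Q_h$, the sum of the four generators by $A$, and the projection onto the main coordinate by $P$.

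**Lemma 2.3.** *Let $\vartheta=\max\{|1-a|,|1-b|\}$. For fixed polygons, as $h\to0$ and uniformly for $nh\le1$,*

$$\|Q_h^nP-e^{-nhA}P\|=O(\sqrt h),\qquad\|Q_h^n(I-P)\|\le\vartheta^n+O(\sqrt h).$$

*Proof.* Consider one polygon. The number $1-\omega$ is either nonreal or equal to $2$, so we may put $\Gamma=(\omega-1)(\omega-1+\mathbf B)^{-1}$. Then $\Gamma-I-\mathbf B\Gamma=\omega(\Gamma-I)$.

Let $\|x\|\le1$. Suppose that before the $i$th factor the main coordinate is $x+O(h)$ and the auxiliary one is $\sqrt h\,\omega^i(\Gamma-I)Gx+O(h^{3/2})$. Applying $V_i^*$ gives $\sqrt h\,\omega^i\Gamma Gx+O(h^{3/2})$. Hence the $i$th factor subtracts $hG\mathbf B\Gamma Gx+O(h^2)$ from the main coordinate. It turns the auxiliary coordinate into $\sqrt h\,\omega^{i+1}(\Gamma-I)Gx+O(h^{3/2})$.

After $\ell$ factors the auxiliary coordinate has returned to its initial value, up to $O(h^{3/2})$. Also, $\ell G\mathbf B\Gamma G$ is the operator (3). So there is a bounded $W:\mathcal X\to\mathcal X^4$ such that $E_hx=(x,\sqrt hWx)$ satisfies

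$$Q_hE_h=E_he^{-hA}+O(h^{3/2}).$$

Since $Q_h$ and $e^{-hA}$ are contractions, telescoping gives the first estimate.

The operator $Q_0$ preserves the auxiliary coordinates and has norm at most $\vartheta<1$ on them. Moreover, $\|Q_h-Q_0\|=O(\sqrt h)$. The second estimate now follows from $Q_h^n-Q_0^n=\sum_{i<n}Q_h^{n-1-i}(Q_h-Q_0)Q_0^i$. □

Finally, define $\sigma>\tau>0$ by $\sigma-\tau=2/D(a)$ and $\sigma+\tau=2/D(b)$.

**Lemma 2.4.** *For every $\theta<k$ there are smooth functions $\varphi_1,\varphi_2\ge0$, compactly supported in $(0,1)$, such that the solution of*

$$\eta_i'=-\sigma\varphi_i^2\eta_i+\tau\varphi_1\varphi_2\eta_{3-i}\quad(i=1,2),\qquad\eta(0)=(1,0),\tag{4}$$

*satisfies $\eta_2(1)>\theta$.*

*Proof.* Put $g=\sqrt{\sigma^2-\tau^2}$. From $(\sigma+\tau)/(\sigma-\tau)=\kappa$ we get $\sigma-\tau k=g$ and $\tau-\sigma k=gk$. Therefore, for

$$\varphi_1(t)=(2g(1-t))^{-1/2},\qquad\varphi_2(t)=(2gt)^{-1/2},$$

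the pair $(\sqrt{1-t},k\sqrt t)$ solves the differential equations on $(0,1)$.

Replace both coefficients by zero outside $[\varepsilon,1-\varepsilon]$. The flow is nonexpansive because $\sigma>\tau$, so the new solution has $\eta_2(1)=k+O(\sqrt\varepsilon)$. Take $\varepsilon$ small and mollify the coefficients. □

## 3. Main results

**Theorem 3.1.** *Let $k<\theta<1$. There is $B=B(a,b,\theta)\ge2$ with the following property. Put*

$$\gamma=\frac{\log(1/\theta)}{\log(Bm)}.$$

*Let $\{x_n\}$ be generated by (1) with arbitrary $\alpha_n\in[0,1]$ and $\beta_{i,n}\in[a,b]$. Let $z\in S$ and $r=\max\{\|x_0-z\|,\|u-z\|\}$. Then*

$$\Delta(x_n)\le r\Big(c\sqrt m\,N^{-\gamma}+2\sum_{l=n-N}^{n-1}\alpha_l\Big),\qquad1\le N\le n.\tag{5}$$

*In particular, standard runs satisfy $\Delta(x_n)\le c\sqrt m\,r\,n^{-\gamma/(1+\gamma)}$.*

*Proof.* Denote the $n$th sweep by $T_n$.

**Case 1.** Suppose that all $\alpha_n$ vanish. Let $v_n,w_n$ be the scattering variables of $(T_n,x_n)$. Fix $N\ge1$ and put

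$$\mathcal F(L)=\sum_{N-L\le t<N+L}\|v_t\|^2,\qquad1\le L\le N.$$

By (2), $\mathcal F(N)\le r^2/(1-k^2)$.

Let $K\ge2$ be an integer. Put $s=K^2L$ and $L'=K^3mL$, and assume that $2L'\le N$. Note that $L+s\le L'$. For a sequence $\xi$, let $\bar\xi_n$ be the mean of $\xi_n,\dots,\xi_{n+s-1}$, and let

$$\operatorname{Var}_n(\xi)=\frac1s\sum_{t=n}^{n+s-1}\|\xi_t-\bar\xi_n\|^2=\frac1{2s^2}\sum_{t,t'=n}^{n+s-1}\|\xi_t-\xi_{t'}\|^2 .$$

Averaging Lemma 2.2(ii) over pairs of times gives

$$\operatorname{Var}_{n+1}(x)+\operatorname{Var}_n(v)\le\operatorname{Var}_n(x)+\operatorname{Var}_n(w).\tag{6}$$

By Lemma 2.2(iii) and (iv),

$$\|x_{t+1}-x_j\|^2\le\|x_t-x_j\|^2+cm\|v_t\|\|v_j\|.$$

Consequently,

$$\operatorname{Var}_j(x)\le\max_{j\le t<j+s}\|x_t-x_j\|^2\le cm\|v_j\|\sum_{t=j}^{j+s-1}\|v_t\|.$$

Average this over $N-2L'\le j<N-L'$ and apply the Cauchy–Schwarz inequality. We find an index $j$ in this range with

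$$\operatorname{Var}_j(x)\le\frac{cms}{L'}\mathcal F(2L')=\frac cK\mathcal F(2L').$$

Now sum (6), starting from this index. Since $\operatorname{Var}_n(w)\le k^2s^{-1}\sum_{t=n}^{n+s-1}\|v_t\|^2$, we get

$$\sum_{n=j}^{N+L-1}\operatorname{Var}_n(v)\le\Big(k^2+\frac cK\Big)\mathcal F(2L').\tag{7}$$

For the indices in this sum, $\|\bar v_n\|^2\le\mathcal F(2L')/s$. Hence the left side of (7) is at least

$$\frac1s\sum_{t=N-L}^{N+L-1}\ \sum_{n=t-s+1}^{t}\|v_t-\bar v_n\|^2\ \ge\ \mathcal F(L)-2\sqrt{2L\mathcal F(L)}\sqrt{\frac{\mathcal F(2L')}s}\ \ge\ \mathcal F(L)-\frac3K\mathcal F(2L').$$

Choose $K$ with $k^2+(c+3)/K\le\theta^2$, and put $B=2K^3$. We have proved that

$$\mathcal F(L)\le\theta^2\mathcal F(BmL)\qquad\text{whenever }BmL\le N.$$

Apply this $\lfloor\log N/\log(Bm)\rfloor$ times, starting from $L=1$. Since $1/\theta<1/k$, we obtain $\|v_N\|\le crN^{-\gamma}$. Lemma 2.2(iii) gives $\Delta(x_N)\le c\sqrt m\,rN^{-\gamma}$.

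**Case 2.** Let the $\alpha_n$ be arbitrary. By induction $\|x_l-z\|\le r$, so $\|x_{l+1}-T_lx_l\|\le2r\alpha_l$. Therefore

$$\|x_n-T_{n-1}\cdots T_{n-N}x_{n-N}\|\le2r\sum_{l=n-N}^{n-1}\alpha_l .$$

The function $\Delta$ is $1$-Lipschitz, so Case 1 yields (5). For a standard run, take $N=\lceil\frac12n^{1/(1+\gamma)}\rceil$ and note that $2^\gamma\le1/k$. □

The next theorem shows that the threshold $k$ cannot be lowered.

**Theorem 3.2.** *Let $0<\theta<k$. There is $B=B(a,b,\theta)$ with the following property. For every $m>B/\theta$ there exist $m$ closed subspaces of a separable Hilbert space, parameters $\beta_{i,n}\in\{a,b\}$ and a point $u$ such that the standard run satisfies*

$$\limsup_{n\to\infty}n^\gamma\Delta(x_n)=\infty,\qquad\text{where }\gamma=\frac{\log(1/\theta)}{\log(m/B)}.$$

*Proof.* In Steps 1–3 we transfer a travelling pulse from one line to another line which is $R$ times slower, keeping the fraction $\theta$ of its amplitude. In Steps 4–6 we realize a chain of such transfers with $O(R)$ subspaces and pass to adjoints.

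Take $\varphi_1,\varphi_2$ from Lemma 2.4, extended by zero. Let $\Lambda\ge10$ and $R\ge2$ be integers. The value of $\Lambda$ will be fixed in Step 3, independently of $R$. Put

$$\delta=1/\Lambda,\qquad\lambda=\delta^2,\qquad\nu=\delta^3/R,\qquad\mu=R/\delta^5,\qquad X=L^2(\mathbb R;\mathbb C).$$

**Step 1. A transport operator.** Let $Z$ be a standard Cauchy variable. Let $Y_t$ be the compound Poisson process with rate $\mu$ and jumps distributed as $(1+\nu Z)/\mu$. Then $\mathbb E\,\psi(y-Y_t)=(e^{-t\mathcal L}\psi)(y)$, where $\mathcal L$ is the bounded Fourier multiplier with symbol

$$\widehat{\mathcal L}(\xi)=\mu\big(1-e^{-(\mathrm i\xi+\nu|\xi|)/\mu}\big).$$

The inequalities $1-e^{-t}\ge te^{-t}$ and $|\sin t|\le|t|$ give

$$\operatorname{Re}\widehat{\mathcal L}\ge\nu\,|\operatorname{Im}\widehat{\mathcal L}|.\tag{8}$$

Let $\Omega$ be the event that $|Y_t-t|\le\lambda$ for all $t\le R$. If $\mathsf N_t$ counts the jumps, then

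$$Y_t-t=\Big(\frac{\mathsf N_t}\mu-t\Big)+\frac\nu\mu\sum_{i\le\mathsf N_t}Z_i .$$

Apply Kolmogorov's maximal inequality to the first term. Conditionally on $\mathsf N_R$, apply Lévy's maximal inequality to the second. A sum of $n$ independent copies of $Z$ is distributed as $nZ$, and $\mathbb P(|Z|>t)\le2/(\pi t)$. Hence

$$\mathbb P(\Omega^c)\le\frac{4R}{\mu\lambda^2}+\frac{8\nu R}{\pi\lambda}\le7\delta.\tag{9}$$

**Step 2. Commuting switches.** Let $2^e$ be the least power of two with $2^e\delta\ge R+2$. Write each $y\in[0,2^e\delta)$ as

$$y=\delta n+\lambda l+y',\qquad0\le n<2^e,\quad0\le l<\Lambda,\quad0\le y'<\lambda,$$

where $n$ and $l$ are integers. Given $n_0,\dots,n_{\Lambda-1}\in\{0,\dots,2^e-1\}$, put

$$\pi(y)=\delta(n\oplus n_l)+\lambda l+y',$$

where $\oplus$ is addition of binary digits modulo $2$. Let $\pi$ be the identity outside $[0,2^e\delta)$. Then $\pi$ is a measure preserving involution, and $\pi(y)\equiv y\pmod\delta$. We call the operator $U\psi=\psi\circ\pi$ a *switch*.

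Fix $l$ and a Walsh character in the variable $n$, and allow any dependence on $y'$. This defines $\Lambda2^e$ subspaces of $X$. Together with the functions vanishing on $[0,2^e\delta)$, they form an orthogonal decomposition of $X$. Every switch acts as $I$ or $-I$ on each of these $\Lambda2^e+1$ *common eigenspaces*.

For $0\le t\le1$, put $p_1(t)=1+Rt$ and $p_2(t)=t$. Define

$$I_i^q(t)=p_i(t)+[q\lambda,\delta-q\lambda]\quad(q=1,\dots,4),\qquad\hat I_i(t)=\lambda\lfloor p_i(t)/\lambda\rfloor+[0,\delta).$$

Then $I_i^q(t)\subset\hat I_i(t)$. Each $\hat I_i(t)$ contains exactly one cell $\delta n+\lambda l+[0,\lambda)$ for each $l$. So we can choose the $n_l$ such that the resulting involution $\pi_t$ exchanges $\hat I_1(t)$ and $\hat I_2(t)$. The corresponding switch $U_t$ is constant between consecutive multiples of $\lambda/R$.

**Step 3. One transfer.** Put $s_1=R$, $s_2=1$, $F_1(y)=\varphi_1((y-1)/R)$ and $F_2(y)=\varphi_2(y)$. Let

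$$W_1=\sigma F_1^2+(\sigma-\tau)RF_2^2+\delta,\qquad W_2=\sigma F_2^2+(\sigma-\tau)R^{-1}F_1^2+\delta/R .$$

On $X\oplus X$, consider the system

$$\psi_i'=-(s_i\mathcal L+W_i)\psi_i+\tau F_iU_tF_{3-i}\psi_{3-i},\qquad i=1,2,\quad0\le t\le1.\tag{10}$$

Define $M:X\to X$ by $M\psi=\psi_2(1)$, where the initial value is $(\psi,0)$. We claim that, for $\Lambda$ large and every $R\ge2$,

$$\text{the spectral radius }\rho\text{ of }M\text{ is at least }\theta.\tag{11}$$

Expand the solution of (10) by iterating Duhamel's formula in the coupling term. The $n$th term $\psi^{(n)}$ lies in the first component for even $n$ and in the second for odd $n$. For a term in component $i$ evaluated at $(t,y)$, write $y_s=y-Y_{s_i(t-s)}$ for $0\le s\le t$. The Feynman–Kac formula gives

$$\psi^{(0)}(t,y)=\mathbb E\big[e^{-\int_0^tW_1(y_r)dr}\psi(y_0)\big],$$

$$\psi^{(n+1)}(t,y)=\mathbb E\int_0^te^{-\int_s^tW_i(y_r)dr}\,\tau F_i(y_s)F_{3-i}(\pi_sy_s)\,\psi^{(n)}(s,\pi_sy_s)\,ds.\tag{12}$$

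All terms are nonnegative when $\psi\ge0$, so $M$ preserves positivity. The corresponding terms for (4) are

$$\eta^{(0)}(t)=e^{-\sigma\int_0^t\varphi_1^2},\qquad\eta^{(n+1)}(t)=\int_0^te^{-\sigma\int_s^t\varphi_i^2}\,\tau\varphi_1(s)\varphi_2(s)\,\eta^{(n)}(s)\,ds .$$

Let $\psi$ be the indicator function of $I_1^3(0)=I_2^3(1)$. We prove by induction that

$$\psi^{(n)}(t,y)\ge\eta^{(n)}(t)-O(\delta)\tag{13}$$

for $y\in I_1^4(t)$ if $n=0$, and for $y\in I_i^3(t)$ if $n\ge1$. In this step the implied constants may depend on $n,a,b,\varphi_1,\varphi_2$, but not on $R$.

Let $y\in I_i^3(t)$. On $\Omega$ we have $y_s\in I_i^2(s)$ for all $s\le t$. On $I_i^2(s)$ we have $F_i=\varphi_i(s)+O(\delta)$, and $F_{3-i}=0$ once $\delta$ is small. Hence

$$W_i(y_s)=\sigma\varphi_i(s)^2+O(\delta).$$

If $i=1$ and $y\in I_1^4(t)$, then also $y_0\in I_1^3(0)$. With (9), this proves (13) for $n=0$.

For the induction step, call $s\in[0,t]$ *bad* if

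$$y-p_i(t)+p_i(s)-p_{3-i}(s)$$

is within $5\lambda$ of $\delta\mathbb Z$. This expression is affine in $s$, with slope $\pm(R-1)$. So the bad times have measure $O(\lambda/\delta)=O(\delta)$.

Suppose that $\Omega$ occurs and $s$ is not bad. Then $y_s$ is congruent modulo $\delta$ to a point of $I_{3-i}^4(s)$. This point must be $\pi_sy_s$, because $\hat I_{3-i}(s)$ contains only one point of each residue class. Thus the induction hypothesis applies at $\pi_sy_s$, and $F_{3-i}(\pi_sy_s)=\varphi_{3-i}(s)+O(\delta)$. Discarding the bad times and the event $\Omega^c$ from (12), we obtain (13) for $n+1$.

By Lemma 2.4, some finite partial sum of $\sum_{n\text{ odd}}\eta^{(n)}(1)$ exceeds $\theta$. By (13), we can fix $\Lambda$ such that $M\psi\ge\theta\psi$ for every $R\ge2$. Positivity gives $M^n\psi\ge\theta^n\psi$ for all $n$, which proves (11).

**Step 4. The subspaces.** Let $\ell\ge3$ be the least integer with $2D(a)\tan(\pi/\ell)\le\nu$. Put $\omega=e^{2\pi\mathrm i/\ell}$ and

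$$\zeta=\ell\Big(\frac1a+\frac1{\omega-1}\Big)^{-1}=\ell\Big(D(a)-\frac{\mathrm i}2\cot\frac\pi\ell\Big)^{-1}.$$

Then $0<\operatorname{Re}\zeta\le\nu\operatorname{Im}\zeta$. By (8), the values of $\widehat{\mathcal L}$ lie in the cone spanned by $\zeta$ and $\bar\zeta$. So there are bounded positive Fourier multipliers $g_\pm$ with

$$\mathcal L+\delta/R=\zeta g_+^2+\bar\zeta g_-^2 .\tag{14}$$

The term $\delta/R$ makes both of them bounded below.

Let $\mathcal X=\bigoplus_{j\ge0}X$, and call $j$ the *level*. Define four operators on $\mathcal X$ which preserve each level. On level $j$ they are

$$G_\pm=R^{-j/2}g_\pm,\qquad G_\epsilon=\begin{cases}R^{-(j+1)/2}F_1,&j\equiv\epsilon\pmod2,\\R^{-j/2}F_2,&j\not\equiv\epsilon\pmod2,\end{cases}\qquad\epsilon=0,1.$$

We use the four polygons

$$(G_+,aI,\ell,\omega),\quad(G_-,aI,\ell,\bar\omega),\quad(G_0,\mathbf B_0,2,-1),\quad(G_1,\mathbf B_1,2,-1).$$

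They act on $H=\mathcal X^5$. We fix $h=h_0>0$ so small that they are defined, and such that $\lambda/h_0$ is an integer.

Each $\mathbf B_\epsilon$ is either *closed* or *open*. Closed means $\mathbf B_\epsilon=aI$. Open with a switch $U$ means that

$$\mathbf B_\epsilon=\frac{a+b}2I-\frac{b-a}2\begin{pmatrix}0&U\\U&0\end{pmatrix}$$

on every pair of levels $(j,j+1)$ with $j\equiv\epsilon\pmod 2$. On the unpaired level $0$ we put $\mathbf B_1=aI$.

For each common eigenspace of the switches and each sign, take the vectors $(\psi,\pm\psi)$ with $\psi$ in that eigenspace, and form the direct sum over all these pairs of levels. Add level $0$ as a further subspace if $\epsilon=1$. This gives a fixed resolution of the identity $\{P_p\}$ with at most $2\Lambda2^e+3$ members. Every open or closed $\mathbf B_\epsilon$ equals $\sum_p\beta_pP_p$ with $\beta_p\in\{a,b\}$. Since $V_i$ is an isometry,

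$$I-V_i\mathbf B_\epsilon V_i^*=\prod_p\big(I-\beta_pV_iP_pV_i^*\big).$$

Each factor on the right is the relaxed projection, with parameter $\beta_p$, onto the fixed subspace $\ker(P_pV_i^*)$. In the first two polygons, each factor is already a relaxed projection onto $\ker V_i^*$.

Thus the product of the four polygons is always a sweep through the same ordered list of subspaces, with parameters in $\{a,b\}$. The length of the list is at most

$$2\ell+4(2\Lambda2^e+3)\le B_0R,$$

where $B_0$ depends only on $a,b,\theta$. Put $B=2B_0$. Given $m>B/\theta$, take $R=\lfloor m/B_0\rfloor$ and fill up the list with copies of $H$. Then $R\ge2$ and $R>m/B$. By (11),

$$R\rho>1,\qquad R^\gamma\rho>1.\tag{15}$$

From now on $R$ is fixed, and implied constants may depend on it.

**Step 5. A slowly decaying product.** Write $H=\bigoplus_jH_j$, where $H_j\cong X^5$ is level $j$. Let $\Pi_j$ be the projection onto $H_j$, and put $h_j=h_0R^{-j}$.

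Let $\Phi_j$ be the following product of $1/h_{j+1}$ sweeps. In sweep number $n=0,1,\dots$, the operator $\mathbf B_\epsilon$ with $\epsilon\equiv j$ is open with the switch $U_{nh_{j+1}}$, and the other one is closed.

These sweeps preserve $H_j\oplus H_{j+1}$. There they have the form required by Lemma 2.3, with $h=h_{j+1}$ and with polygons taken from a finite collection which does not depend on $j$. By (3) and (14), the generators are as follows.

- The first two polygons together give $(R\mathcal L+\delta)\oplus(\mathcal L+\delta/R)$.
- The closed polygon gives $(\sigma-\tau)(RF_2^2\oplus R^{-1}F_1^2)$.
- The open polygon gives $\begin{pmatrix}\sigma F_1^2&-\tau F_1U_tF_2\\-\tau F_2U_tF_1&\sigma F_2^2\end{pmatrix}$.

Their sum is the operator governing (10). Apply Lemma 2.3 on each of the $R/\lambda$ intervals on which $U_t$ is constant. Identifying all levels with $X^5$, we obtain

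$$M_j:=\Pi_{j+1}\Phi_j\Pi_j=(M\oplus0)+O(R^{-j/2})\tag{16}$$

in operator norm. Moreover, each $\Phi_j$ changes levels by at most one. Hence, exactly,

$$\Pi_{q+J}\,\Phi_{q+J-1}\cdots\Phi_q\,\Pi_q=M_{q+J-1}\cdots M_q .\tag{17}$$

By (15), we can fix a positive integer $K$ with $R^{\gamma-1/(2K)}\rho>1$. Put $J=Kq$ and let $q\to\infty$. In some equivalent norm, $M\oplus0$ has norm at most $\rho'=\rho R^{1/(4K)}$. By (16), the product (17) therefore differs from $M^J\oplus0$ by

$$O\Big(\big(\rho'+O(R^{-q/2})\big)^J-\rho'^J\Big)=O\big(JR^{-q/4}\rho^J\big)=o(\rho^J).$$

Since $\|M^J\|\ge\rho^J$, there is a unit vector $\xi_0$ in the main coordinate of $H_q$ such that $\chi=M^J\xi_0$ has norm at least $\rho^J/2$. We regard $\chi$ as a vector in the main coordinate of $H_{q+J}$.

Let $Q^{(1)},\dots,Q^{(N)}$ be the successive sweeps in $\Phi_{q+J-1}\cdots\Phi_q$. Then $1\le Nh_{q+J}\le2$. Continue with sweeps $Q^{(N+1)},Q^{(N+2)},\dots$ in which both $\mathbf B_\epsilon$ are closed. Put $\xi_t=Q^{(t)}\cdots Q^{(1)}\xi_0$. We have shown that

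$$\Pi_{q+J}\xi_N=\chi+o(\|\chi\|).$$

The added sweeps preserve every level. Apply Lemma 2.3 on $H_{q+J}$, with $h=h_{q+J}$. The generator is bounded and does not depend on $q$. Hence there is a fixed $\varepsilon>0$ such that, for large $q$,

$$\|\Pi_{q+J}\xi_t-\chi\|\le\tfrac12\|\chi\|\qquad\text{for }N\le t\le N':=N+\lfloor\varepsilon N\rfloor .$$

So $\|\sum_{N<t\le N'}\xi_t\|\ge(N'-N)\rho^J/4$. It follows that, for one of the choices $n_q\in\{N,N'\}$,

$$\Big\|\frac1{n_q+1}\sum_{t=0}^{n_q}\xi_t\Big\|\ge\varepsilon'\rho^{Kq},\qquad n_q\ge R^{Kq},\tag{18}$$

where $\varepsilon'>0$ does not depend on $q$.

**Step 6. A single slow run.** Let $C_1,\dots,C_m$ be the subspaces of Step 4 in reverse order. The adjoint of each $Q^{(t)}$ is a sweep through these sets. A standard run with linear sweeps $T_l$ satisfies

$$(n+1)x_n=u+T_{n-1}u+T_{n-1}T_{n-2}u+\dots+T_{n-1}\cdots T_0u.\tag{19}$$

Since $R\rho>1$, we can choose $q_1<q_2<\cdots$ such that the $n_{q_i}$ increase and $n_{q_{i-1}}/n_{q_i}=o(\rho^{Kq_i})$. For $n_{q_{i-1}}\le l<n_{q_i}$, put

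$$T_l=\big(Q^{(n_{q_i}-l)}\big)^*,$$

using the sweeps constructed for $q=q_i$. In the finitely many earlier sweeps, use the parameter $a$.

Let $q=q_i$ and $n=n_q$. Then $\langle T_{n-1}\cdots T_{n-t}u,\xi_0\rangle=\langle u,\xi_t\rangle$ for $t\le n-n_{q_{i-1}}$. All sweeps are contractions, so (19) gives

$$\langle x_n,\xi_0\rangle=\Big\langle u,\frac1{n+1}\sum_{t=0}^n\xi_t\Big\rangle+o(\rho^{Kq})\|u\|.\tag{20}$$

Let $V_1,V_2$ belong to the first polygon, and put

$$\Theta=V_1^*-V_2^*=\sqrt{h_0}\,(\omega-\omega^2)G_+P .$$

Each $\|V_i^*x\|$ is the distance from $x$ to one of our subspaces, so $\|\Theta x\|\le2\Delta(x)$. Since $g_+$ is bounded below, $\|\Theta x\|$ is at least a fixed positive multiple of $R^{-q/2}|\langle x,\xi_0\rangle|$.

By (18) and (20), the norm of the linear operator $u\mapsto n^\gamma\Theta x_n$ is at least a fixed positive multiple of

$$\big(R^{\gamma-1/(2K)}\rho\big)^{Kq}$$

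for large $i$. This tends to infinity. The uniform boundedness principle provides $u$ for which $n^\gamma\Delta(x_n)$ is unbounded. □

**Theorem 3.3.** *For all $0<a<b<2$, the best exponent for standard runs is positive for every $m$, and*

$$\lim_{m\to\infty}\gamma_m\log m=\log\frac1k=\log\frac{\sqrt{b(2-a)}+\sqrt{a(2-b)}}{\sqrt{b(2-a)}-\sqrt{a(2-b)}}.$$

*Proof.* Theorem 3.1 gives $\gamma_m>0$, and it gives $\liminf_m\gamma_m\log m\ge\log(1/\theta)$ for every $\theta\in(k,1)$. Theorem 3.2 gives $\limsup_m\gamma_m\log m\le\log(1/\theta)$ for every $\theta\in(0,k)$. Let $\theta\to k$. □

## 4. Application and numerical values

We translate these results into iteration counts. Consider all standard runs with $m$ sets, parameters in $[a,b]$ and $d(u,S)\le1$. Let $N_m(\varepsilon)$ be the least $N$ such that each of them satisfies $\Delta(x_n)\le\varepsilon$ for all $n\ge N$.

**Theorem 4.1.** *The number $N_m(\varepsilon)$ is finite, and*

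$$\limsup_{\varepsilon\to0}\frac{\log N_m(\varepsilon)}{\log(1/\varepsilon)}\sim\frac{\log m}{\log(1/k)}\qquad(m\to\infty).$$

*In particular, no polynomial in $m$ and $1/\varepsilon$ bounds $N_m(\varepsilon)$. In contrast, $cm/\varepsilon^2$ iterations suffice for the runs whose parameters do not depend on $n$.*

*Proof.* Theorem 3.1 shows that $N_m(\varepsilon)$ is finite. It also bounds the upper limit by $1+\log(Bm)/\log(1/\theta)$ for every $\theta\in(k,1)$.

Now let $\gamma$ be as in Theorem 3.2. If the upper limit were smaller than $1/\gamma$, every run under consideration would satisfy $\Delta(x_n)\le n^{-\gamma}$ for large $n$. This contradicts Theorem 3.2 after $u$ is rescaled. Letting $\theta\to k$ from both sides gives the asymptotic formula.

If the sweep $T$ does not depend on $n$, then Lemma 2.2(iii), inequality (2) and Lemma 2.1 give

$$\Delta(x_n)^2\le cm\|x_n-Tx_n\|\le\frac{cm}{n+1}.\qquad\square$$

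For a symmetric interval $[1-s,1+s]$ one has $k=s$, so $\gamma_m\sim\log(1/s)/\log m$. Table 1 evaluates the limit for four intervals. The endpoints of the second are the two relaxation values in the example of [12]. The entries are limits, and should not be read as estimates for small $m$.

**Table 1:** The constant in Theorem 3.3

| $[a,b]$ | $k$ | $\lim_m\gamma_m\log m$ |
|---|---|---|
| $[0.99,\,1.01]$ | $0.01$ | $4.605$ |
| $[1,\,1.5]$ | $2-\sqrt3$ | $1.317$ |
| $[0.5,\,1.5]$ | $0.5$ | $0.693$ |
| $[0.1,\,1.9]$ | $0.9$ | $0.105$ |

## 5. Conclusions

Regularity of the relaxation parameters is unnecessary for the convergence of (1), but dropping it changes the worst-case speed. For standard runs, free variation in a nondegenerate interval $[a,b]\subset(0,2)$ replaces the guaranteed exponent $1/2$ by one which is asymptotic to $\log(1/k)/\log m$. The interval enters this limit only through the cross ratio $\kappa$, and subspaces are asymptotically as bad as general convex sets.

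The slow examples are infinite dimensional, need many sets, and use parameters chosen separately for each set. We have not determined $\gamma_m$ for any fixed $m\ge2$. Nor have we determined the best exponent when all sets share one varying parameter.

## REFERENCES

[1] *A. Attia, M. Schliserman, U. Sherman, T. Koren*, Fast last-iterate convergence of SGD in the smooth interpolation regime, arXiv:2507.11274.

[2] *P. Barros, R. Behling, V. Guigues, L.-R. Santos*, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451.

[3] *H. Cheval, L. Leuştean*, Linear rates of asymptotic regularity for Halpern-type iterations, arXiv:2303.05406.

[4] *C.A. Desoer, M. Vidyasagar*, Feedback Systems: Input-Output Properties, Academic Press, New York, 1975.

[5] *B. Dinis, P. Pinto*, Effective metastability for a method of alternating resolvents, arXiv:2101.12675.

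[6] *I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry*, How catastrophic can catastrophic forgetting be in linear regression?, Proc. 35th Conference on Learning Theory, 2022.

[7] *B. Halpern*, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc., **73**(1967), 957-961.

[8] *H.S. Hundal*, An alternating projection that does not converge in norm, Nonlinear Anal., **57**(2004), 35-61.

[9] *J.K. Kim, T.M. Tuyen*, New iterative methods for finding a common zero of a finite family of monotone operators in Hilbert spaces, Bull. Korean Math. Soc., **54**(2017), 1347-1359.

[10] *E. Kopecká, A. Paszkiewicz*, Strange products of projections, Israel J. Math., **219**(2017), 271-286.

[11] *F. Lieder*, On the convergence rate of the Halpern-iteration, Optim. Lett., **15**(2021), 405-418.

[12] *A. Nandal, R. Chugh*, On zeros of accretive operators with application to the convex feasibility problem, U.P.B. Sci. Bull., Series A, **81**(2019).

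[13] *S. Pancharatnam*, Generalized theory of interference, and its applications, Proc. Indian Acad. Sci. A, **44**(1956), 247-262.

[14] *S. Reich, R. Zalas*, Polynomial estimates for the method of cyclic projections in Hilbert spaces, Numer. Algorithms, **94**(2023), 1217-1242.

[15] *O. Shamir, T. Zhang*, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, Proc. 30th International Conference on Machine Learning, 2013.

[16] *K.-O. Widman*, Hölder continuity of solutions of elliptic systems, Manuscripta Math., **5**(1971), 299-308.
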